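# The Value of Foresight and the Optimal Regret in Piecewise Deterministic Allocation Problems with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Piecewise Deterministic Markov Decision Processes in which an inventory in $\mathbb R^d$ is moved by a controlled drift and by controlled jumps at Poisson times. There are finitely many actions, and their effects and costs do not depend on the state. The terminal cost is Lipschitz and within bounded distance of a convex piecewise linear function. Earlier results for problems of this kind locate the value function up to a bounded error. We prove two sharper statements. First, suppose that the associated linear program has a unique solution for every inventory, which is true for generic costs. Then advance knowledge of all jumps except those in the last $s$ time units is worth at most $Ke^{-\gamma s}$, uniformly in horizon and inventory. Second, for arbitrary action costs and a convex terminal cost, we determine the value function up to $o(1)$ when the inventory grows linearly with the horizon in a direction that satisfies a spanning condition. Degenerate linear programs are allowed in both results. We apply them to trade execution in dark pools and to network revenue management.

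**Keywords:** Piecewise Deterministic Markov Processes, Value of Information, Regret, Trade Execution, Revenue Management.

**AMS 2020 subject classification:** Primary 90C40, Secondary 60J25, 90C05, 91G10

## 1 Introduction

This paper is concerned with the control of a Piecewise Deterministic Markov Process over a long but finite horizon $T$. The state is an inventory of $d$ goods. It can be used continuously, or in blocks when an opportunity arrives, and what is left at time $T$ causes a terminal cost. A natural benchmark is the linear program solved by an agent who knows all opportunities in advance. The difference between the value function and the expected value of this program is the *optimal regret*. For pure jump models with finitely many actions it is known to be bounded. We ask which information is responsible for it and how large it is.

Theorem 1 answers the first question when the linear program has unique solutions. An agent who knows the whole future up to time $T-s$ gains at most $Ke^{-\gamma s}$ over one who knows nothing of it, however large $T$ is. As a consequence, a simple rule followed by dynamic programming over the last $O(\log(1/\varepsilon))$ time units is $\varepsilon$-optimal. The exponential order cannot be improved.

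Theorem 2 answers the second question. It needs a convex terminal cost and a spanning condition on the limiting ratio of inventory to time, but no uniqueness. It states that

$$\text{optimal regret}=\sum_p \mathbb P(p\text{ is the dual price in hindsight})\,\kappa_p+o(1).$$

The sum is finite, and $\kappa_p$ is the limiting value of a problem in which the agent may choose her initial inventory. It depends on the actual inventory and horizon only through a residue class.

Bäuerle and Rieder [5] reduce finite horizon control of Piecewise Deterministic Markov Processes to discrete time and obtain the Bellman equation and optimal relaxed policies. One of their examples is the dark pool problem of Bayraktar and Ludkovski [6], which suggested our model. Long horizons have mostly been studied in revenue management. Reiman and Wang [13] obtained a loss of $o(\sqrt T)$, and Jasin and Kumar [12] a bounded loss for nondegenerate programs. Bounded regret without nondegeneracy is due to Arlotto and Gurvich [2] for one resource, and to Bumpensanti and Wang [9] and Vera and Banerjee [14] for networks; see also [3]. The closest model to ours is that of Banerjee and Freund [4], where the objective depends only on how often each action is used. With continuously distributed rewards the regret can be unbounded [7]; see [16] for a recent account. To our knowledge, neither a vanishing bound on the value of foresight nor an expansion up to $o(1)$ has been available for this class of problems.

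Several of our tools come from this literature. The re-solving rule of Section 3 and its stepwise comparison with a better informed agent are those of [14, 4], and Lemma 1 a) is a version of their theorem. Benchmarks with partial foresight are information relaxations in the sense of [8]. The Bellman martingale is used to bound fluctuations in [1], and the residue classes are those of Gomory's asymptotic theory of integer programs [10]. The new difficulty is that our benchmark contains an unknown optimal policy. We show that actions can be exchanged with this policy (Theorem 1), and that a few opportunities can be hidden from it at almost no cost (Lemma 4).

Section 2 describes the model, and Section 3 introduces the linear program and the re-solving rule. The value of foresight is treated in Section 4 and the optimal regret in Section 5. Section 6 contains the two applications.

## 2 Piecewise Deterministic Allocation Processes

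Let $N^1,\dots,N^m$ be independent Poisson processes with rates $\lambda_1,\dots,\lambda_m>0$. We treat the passage of time as type $0$ and set $N^0_t:=t$, $\lambda_0:=1$, $N:=(N^0,\dots,N^m)$ and $\lambda:=(\lambda_0,\dots,\lambda_m)$. The action sets $A_0,\dots,A_m$ are finite, nonempty and disjoint, and $A$ is their union. Each action $a$ has a cost $c_a\in\mathbb R$ and a consumption $b_a\in\mathbb R^d$. At a jump of $N^i$ the agent chooses an action from $A_i$. The actions in $A_0$ control the drift, and for them $c_a$ and $b_a$ are rates.

For $u\in\mathbb R^A$ we write
$$S_iu:=\sum_{a\in A_i}u_a,\qquad Su:=(S_0u,\dots,S_mu),\qquad Bu:=\sum_a u_ab_a .$$
A *usage vector* is a vector $u\in\mathbb R^A_+$ whose coordinates outside $A_0$ are integers. A *policy* is a nondecreasing, right-continuous process $(U_t)$ of usage vectors which is a nonanticipating measurable functional of $N$ and satisfies $SU_t=N_t$. The state process is $X_t=x-BU_t$, and the value function with remaining time $t$ is
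$$V(t,x):=\inf_U\mathbb E\big[c\cdot U_t+g(X_t)\big].$$
Throughout we impose the following

**Growth Assumption (G):** The function $g:\mathbb R^d\to\mathbb R$ is Lipschitz, and $g-\bar g$ is bounded for some function $\bar g$ which is a maximum of finitely many linear functions.

Adding a constant to $g$ does not affect our theorems, so in the lemmas and proofs we take $g\ge\bar g$.

*Remark 1.* In the terminology of [5], this is a model with control action space $A_0\times\dots\times A_m$ whose drift, jump displacements and running cost do not depend on the state. The derivative of $(U^a_t)_{a\in A_0}$ is a relaxed control. The constraint $X_t\ge0$ is treated in Section 6.

Policies do not depend on the initial state. Hence $V(t,\cdot)$ has the same Lipschitz constant as $g$, and
$$V(h+t,x)=\inf_U\mathbb E\big[c\cdot U_h+V(t,X_h)\big].\tag{1}$$
Here "$\ge$" follows by conditioning at time $h$. For "$\le$", paste together nearly optimal policies over a fine countable partition of $\mathbb R^d$.

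Now suppose that the agent is told the path of $N$ on $[0,T-s]$ at time $0$. She can choose any usage vector compatible with $N_{T-s}$, and afterwards she faces the original problem with remaining time $s$. Her value is
$$V_s(T,x):=\mathbb E\,\Psi_s(N_{T-s},x),\qquad \Psi_s(z,x):=\min_{u:\,Su=z}\big\{c\cdot u+V(s,x-Bu)\big\},$$
where the minimum is over usage vectors. By (1) we have $V_s\le V$. We call $V-V_s$ the *value of foresight*.

We use the $\ell^1$-norm $|\cdot|$. The letters $K$ and $\gamma$ denote positive constants which may change from line to line. They never depend on times or states. We often use the Chernoff bound: for every $\delta>0$ there are $K,\gamma$ such that
$$\mathbb P\big(|N_r-r\lambda|>\delta t\big)\le Ke^{-\gamma t},\qquad 0\le r\le t.\tag{2}$$

## 3 Approximation via a linear program

Let $b_j$, $j\in J$, be a finite family containing generators of all the cones on which $\bar g$ is linear, and put $c_j:=\bar g(b_j)$. Then $\bar g(x)$ is the least cost of writing $x$ as a nonnegative combination of the $b_j$. Let $I:=A\cup J$. We extend $B$ and $c$ to $\mathbb R^I$, let $S$ ignore the coordinates in $J$, and extend usage vectors by zero. For $z\in\mathbb R^{m+1}_+$ and $x\in\mathbb R^d$ define
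$$f(z,x):=\min\{c\cdot u\mid u\in\mathbb R^I_+,\ Su=z,\ Bu=x\},\qquad \phi(t,x):=\mathbb Ef(N_t,x).\tag{3}$$
The function $f$ is convex, positively homogeneous and piecewise linear, and $f(0,x)=\bar g(x)$. Clearly $\phi\le V$. The *optimal regret* is $V-\phi$.

We select solutions of (3) in the standard way (cf. [15]). Add a small positive perturbation to $c$ such that no basis has a vanishing nonbasic reduced cost, and such that every basis which is dual feasible after the perturbation was dual feasible before. Call these dual feasible bases *admissible*. The perturbed program has a unique solution $u^*(z,x)$, and this vector also solves (3). A feasible vector equals $u^*(z,x)$ if and only if its support lies in an admissible basis. Thus $u^*$ is linear on each of finitely many closed cones, and therefore Lipschitz with some constant $H$. Moreover,
$$0\le v\le u^*(z,x)\quad\Longrightarrow\quad u^*(z-Sv,x-Bv)=u^*(z,x)-v.\tag{4}$$

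**The re-solving rule up to remaining time $s$.** Let $T=t_0>t_1>\dots>t_l=s$ consist of $T$ and the numbers $s,s+1,\dots$ below $T$. When the remaining time is $t_k$ and the state is $x$, choose for each type $i$ an action $a_i\in A_i$ with the largest value of $u^*_a(t_k\lambda,x)$. Use these actions until the remaining time is $t_{k+1}$. With $\eta:=\min_i\lambda_i/(2|A_i|)$ we have
$$u^*_{a_i}(t_k\lambda,x)\ge2\eta t_k .\tag{5}$$
If $n$ is the increment of $N$ during a step, the usage in this step is $e(n):=\sum_in_ie_{a_i}$, where $e_a$ is a unit vector.

**Lemma 1.** *Let $U$ and $X$ be generated by the re-solving rule up to remaining time $s\le T$, starting in $x$.*

a) *We have $\mathbb E[c\cdot U_{T-s}+\phi(s,X_{T-s})]\le\phi(T,x)+Ke^{-\gamma s}$. In particular $0\le V-\phi\le K$.*

b) *Let $\zeta:=N_{T-s}+s\lambda$. With probability at least $1-Ke^{-\gamma s}$, every action $a$ with $U^a_{T-s}>0$ satisfies $U^a_{T-s}\le u^*_a(\zeta,x)-\eta s$.*

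*Proof.* a) Consider a step of length $h\le1$ from $(t,x)$ and put $n:=N_h$. The quantity
$$c\cdot e(n)+f\big(N_t-n,x-Be(n)\big)-f(N_t,x)$$
is at most $K|n|$. By (4) it vanishes when $e(n)\le u^*(N_t,x)$. By (5) this is the case if $|n|\le\eta t$ and $H|N_t-t\lambda|\le\eta t$. So (2) and the Cauchy–Schwarz inequality bound its expectation by $Ke^{-\gamma t}$. Now sum over the steps. The last statement is the case $s=0$.

b) We may assume $s\ge2|\lambda|/\eta$. Put $\zeta_k:=N_{T-t_k}+t_k\lambda$, $U(k):=U_{T-t_k}$ and $\delta:=\eta/(4+4H)$. With probability at least $1-Ke^{-\gamma s}$ we have $|\zeta_k-N_T|\le\delta t_k$ for all $k$. On this event we show by induction on $k$ that $U^a(k)>0$ implies $U^a(k)\le u^*_a(\zeta_k,x)-\eta t_k$.

Suppose that $a$ was last used in the step starting at $t_j$, where $j<k$. By the induction hypothesis and (4), the vector computed by the rule at $t_j$ was $u^*(\zeta_j,x)-U(j)$. The increment of $N$ in that step has norm at most $2\delta t_j+|\lambda|$. Hence
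$$U^a(k)\le u_a^*(\zeta_j,x)-2\eta t_j+2\delta t_j+|\lambda|\le u_a^*(\zeta_k,x)-\tfrac32\eta t_j+|\lambda|\le u_a^*(\zeta_k,x)-\eta t_k.\qquad\square$$

## 4 The value of foresight

In this section, and only here, we impose the

**Uniqueness Assumption (U):** For $z=\lambda$ and every $x\in\mathbb R^d$, all solutions of (3) have the same coordinates in $A$.

*Remark 2.* Assumption (U) allows basic variables to vanish. It holds for all $(c_a)_{a\in A}$ outside finitely many hyperplanes. Indeed, the difference of two solutions is a conformal sum of circuits of the constraint matrix, each of cost zero, and there are finitely many circuits up to scaling.

We use Hoffman's theorem [11]: for every matrix $M$ there is a constant $K$ such that, whenever $\{v\mid Mv\le\beta\}$ is nonempty, the distance of any $v$ from this set is at most $K|(Mv-\beta)^+|$. The $A$-parts of the solutions of (3) are described by such a system, with $M$ independent of $(z,x)$. Hence (U) and homogeneity give, for all $v\in\mathbb R^A_+$,
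$$\max_{a\in A}|v_a-u_a^*(t\lambda,x)|\le K\Big(|Sv-t\lambda|+\big(c\cdot v+\bar g(x-Bv)-f(t\lambda,x)\big)^+\Big).\tag{6}$$
So a policy whose realized cost is nearly minimal uses the actions in nearly the right proportions. The next lemma shows that an optimal policy has this property with overwhelming probability.

**Lemma 2.** *For every $\delta>0$ there are $K,\gamma$ such that the following holds. If $s\le t$ and $U$ is $\varepsilon$-optimal for $V(s,x)$, then*
$$\mathbb P\big(c\cdot U_s+g(X_s)>V(s,x)+\delta t+1\big)\le\varepsilon+Ke^{-\gamma t}.$$

*Proof.* Let $s>0$, $l:=\lceil s\rceil$ and $h:=s/l$. By (1), the sequence $M_k:=c\cdot U_{kh}+V(s-kh,X_{kh})$ is a submartingale. Its Doob decomposition gives
$$M_l=V(s,x)+\sum_{k=1}^l\xi_k+D,$$
with martingale differences $\xi_k$, $D\ge0$ and $\mathbb ED\le\varepsilon$. Thus $\mathbb P(D>1)\le\varepsilon$.

Since $V$ is Lipschitz in the state, $|\xi_k|\le K(1+|N_{kh}-N_{(k-1)h}|)$. This bound is independent of the past and has all exponential moments. Hence the conditional expectation of $e^{\vartheta\xi_k}$ is at most $e^{K\vartheta^2}$ for $0\le\vartheta\le1$. It follows that
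$$\mathbb P\Big(\sum_k\xi_k>\delta t\Big)\le\exp\big(K\vartheta^2(t+1)-\vartheta\delta t\big),$$
and we choose $\vartheta$ small. $\square$

Let $W_s(T,x):=\mathbb E[c\cdot U_{T-s}+V(s,X_{T-s})]$, where $U$ is the re-solving rule. This is the cost of following the rule up to remaining time $s$ and acting optimally afterwards.

**Theorem 1.** *Suppose that (G) and (U) hold. Then there are $K,\gamma>0$ such that for all $0\le s\le T$ and $x\in\mathbb R^d$*
$$V_s(T,x)\le V(T,x)\le W_s(T,x)\le V_s(T,x)+Ke^{-\gamma s}.$$

*Proof.* The first two inequalities follow from (1). For the third, note that $V_s(s,\cdot)=V(s,\cdot)$. It therefore suffices to prove, for a step of the rule of length $h\le\min(1,t-s)$ from $(t,x)$, that
$$\mathbb E\big[c\cdot e(N_h)+V_s(t-h,x-Be(N_h))\big]-V_s(t,x)\le Ke^{-\gamma t}.\tag{7}$$
The left-hand side equals $\mathbb E\,\Delta(N_h,N_{t-s})$, where
$$\Delta(n,z):=c\cdot e(n)+\Psi_s\big(z-n,x-Be(n)\big)-\Psi_s(z,x).$$
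Fix values $n\le z$. Let $u$ attain $\Psi_s(z,x)$ and let $U$ be $\varepsilon$-optimal for $V(s,x-Bu)$. Put $v:=u+U_s$.

*Step 1: Exchange of actions.* Choose a usage vector $w\le u$ with $Sw=n$. For every type with $u_{a_i}\ge n_i$, let the part of $w$ in $A_i$ be $n_ie_{a_i}$. Put $u':=u-w+e(n)$. Then $u'-e(n)$ is feasible for $\Psi_s(z-n,\cdot)$.

Let $U'$ be the policy which imitates $U$, except that the first $n_i$ units of the action $a_i$ are replaced, in a fixed order, by the actions of $w$ of type $i$. For $i=0$ these are units of time. We always have $|u'+U'_s-v|\le2|n|$.

If $v_{a_i}\ge2n_i$, then $u_{a_i}\ge n_i$ or $U^{a_i}_s\ge n_i$. In the first case nothing of type $i$ has changed, and in the second case the exchange has been completed. In both cases $u'+U_s'$ and $v$ agree on $A_i$. The total cost depends only on the total usage, so
$$\Delta(n,z)\le\varepsilon+K|n|\;\mathbb P\big(v_{a_i}<2n_i\text{ for some }i\big).\tag{8}$$
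In particular $\Delta(n,z)\le K|n|$.

*Step 2: A bound on $\Psi_s$.* Let $\alpha_a:=u_a^*(t\lambda,x)/(t\lambda_i)$ for $a\in A_i$. Use the drift actions in the proportions $\alpha_a$. At each jump of type $i$ choose the action whose count is furthest below its share $\alpha_a$ of the jumps so far, the current one included. No count then exceeds its share by more than one, so all counts stay within a constant of their shares. Applying this scheme in both parts of the horizon gives
$$\Psi_s(z,x)\le f(t\lambda,x)+K\big(1+\sqrt t+|z-(t-s)\lambda|\big).\tag{9}$$

*Step 3: The exchange is completed.* Let $\delta>0$, and suppose that $|n|\le\eta t/2$ and $|z-(t-s)\lambda|\le\delta t$. By (2), Lemma 2 and (9), outside an event of probability at most $\varepsilon+Ke^{-\gamma t}$ we have
$$|Sv-t\lambda|\le2\delta t,\qquad c\cdot v+\bar g(x-Bv)\le f(t\lambda,x)+K_0(1+\sqrt t+\delta t).$$
Here $K_0$ does not depend on $\delta$. Fix $\delta$ small. For large $t$, (5) and (6) then yield $v_{a_i}\ge\eta t\ge2n_i$ for all $i$. Letting $\varepsilon\downarrow0$ in (8), we obtain $\Delta(n,z)\le K|n|e^{-\gamma t}$.

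The pair $(N_h,N_{t-s})$ violates the two conditions of Step 3 with probability at most $Ke^{-\gamma t}$. Together with $\Delta\le K|n|$ and the Cauchy–Schwarz inequality this proves (7) for large $t$. For bounded $t$, (7) follows from $\Delta\le K|n|$. $\square$

*Example 1 (The order is sharp).* Let $d=1$ and $g(x)=|x|$, with no drift and no action costs. There are two jump types of rate one. Type 1 always consumes one unit, and at type 2 the agent may consume one unit or none. Then (U) holds.

For integers $n$ put $d_n(t):=V(t,n)-V(t,n-1)$ and $D_n:=d_{n+1}-d_n$. The Bellman equation reads $\partial_tV(t,n)=-d_n-d_n^+$. Hence $\dot D_n=\alpha_{n-1}D_{n-1}-\alpha_nD_n$ with coefficients $\alpha_n(t)\in[1,2]$. Since $D_n(0)=2\cdot1_{\{n=0\}}$, we get $D_n(s)\ge2e^{-2s}s^n/n!$ for $n\ge0$.

Let $n$ minimize $V(s,\cdot)$ on $\mathbb Z$. Jensen's inequality gives $V(s,y)\ge\operatorname{dist}(y,[s,2s])$, while $V(s,\lceil s\rceil)\le1+\sqrt s$. So $s/2\le n\le3s$ for large $s$. As $d_n(s)\le0\le d_{n+1}(s)$, both $d_{n+2}(s)$ and $-d_{n-1}(s)$ are at least $e^{-Ks}$.

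Now start in $n+2$ with horizon $s+1$, and suppose that the first jump is of type 2 and occurs before time $1/2$. If the agent declines and no other jump occurs before time 1, she loses $d_{n+2}(s)$ against foresight. If she consumes and the only further jumps before time 1 are three of type 1, she loses $-d_{n-1}(s)$. Both continuations have probabilities bounded away from zero. Therefore $\sup_{T,x}(V-V_s)\ge e^{-Ks}$ for large $s$.

## 5 The optimal regret

We now drop (U) and assume that $g$ is convex. Every admissible basis has a dual solution $(q,p)\in\mathbb R^{m+1}\times\mathbb R^d$, in which $q_i=\min_{a\in A_i}(c_a-p\cdot b_a)$. Let $P$ be the finite set of these prices $p$. For $p\in P$ the reduced costs
$$c^p_a:=c_a-q_i-p\cdot b_a\quad(a\in A_i),\qquad c^p_j:=c_j-p\cdot b_j\quad(j\in J)$$
are nonnegative. We call $k\in I$ *tight* if $c^p_k=0$. Define
$$f_p(z,x):=f(z,x)-q\cdot z-p\cdot x\ge0,\qquad \phi_p(t,x):=\mathbb Ef_p(N_t,x),$$
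$$R_p(t,x):=V(t,x)-t\,q\cdot\lambda-p\cdot x .$$
Then $R_p$ is the value function for the costs $c^p$ and the nonnegative terminal cost $g(x)-p\cdot x$. Convexity and (G) imply $g(y+x)\le g(y)+\bar g(x)$, and hence
$$R_p(t,y+x)\le R_p(t,y)+f_p(0,x).\tag{10}$$

It is convenient to treat time as a further resource. Put $\hat b_k:=(1,b_k)$ for $k\in A_0$ and $\hat b_k:=(0,b_k)$ otherwise, and let $\hat Bu:=\sum_ku_k\hat b_k$. Let $\Gamma_p\subset\mathbb R^{1+d}$ be the group of all combinations of tight vectors $\hat b_k$ with integer coefficients for $k\in A\setminus A_0$ and real coefficients otherwise. While only tight actions are used, the pair of remaining time and inventory stays in one coset of $\Gamma_p$.

The vectors $\hat b_k$ of a basis span $\mathbb R^{1+d}$, and rounding the coefficients of jump actions does not change the time coordinate. Therefore:
$$\text{for every }(s,y),\text{ each coset of }\Gamma_p\text{ contains a point }(s,y')\text{ with }|y'-y|\le K.\tag{11}$$

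**Definition 1.** *A point $(t,x)$ is* deep *for an admissible basis $\mathcal B$ if $u_k^*(t\lambda,x)\ge\eta t$ for all $k\in\mathcal B$. A vector $\rho\in\mathbb R^d$ is* regular *if the vectors $\hat b_k$ with $u^*_k(\lambda,\rho)>0$ span $\mathbb R^{1+d}$.*

*Remark 3.* Regularity is weaker than nondegeneracy of (3), which requires $m+1+d$ positive variables. If $\rho$ is not regular, then $(1,\rho)$ lies in one of the finitely many proper subspaces spanned by vectors $\hat b_k$. These subspaces do not depend on the intensities. For $d=1$ without drift, every $\rho\ne0$ is regular.

Let $\mathcal B$ have price $p$. If $(t,x)$ is deep for $\mathcal B$, then $f_p$ vanishes within distance $\eta t/(2H)$ of $(t\lambda,x)$. Since $f_p$ is Lipschitz, (2) gives for fixed $s$ and $y$
$$\phi_p(t-s,x-y)\to0\quad\text{as }t\to\infty,\text{ uniformly over deep points }(t,x).\tag{12}$$
Every coset contains deep points $(t,x)$ for all large $t$. To see this, divide $\lambda_it$ equally among the actions in $\mathcal B\cap A_i$, give weight $2\eta t$ to the indices in $\mathcal B\cap J$, and apply (11).

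Next we define, with $w$ ranging over usage vectors and $y$ over $\mathbb R^d$,
$$\kappa_p^s(T,x):=\inf\big\{c^p\cdot w+R_p(s,y)\ \big|\ (s,y)\in(T,x)-\hat Bw+\Gamma_p\big\}.$$

**Lemma 3.** *As $s\to\infty$, the functions $\kappa^s_p$ increase uniformly to a bounded function $\kappa_p$. It is constant on the cosets of $\Gamma_p$ and Lipschitz in $x$.*

*Proof.* The functions $\kappa_p^s$ are constant on cosets and Lipschitz in $x$, uniformly in $s$. They increase with $s$ by (1). For large $s$ choose a deep point $(s,y)$ in the coset of $(T,x)$. Lemma 1 a) and (12) give
$$\kappa^s_p(T,x)\le R_p(s,y)\le\phi_p(s,y)+K\le K.$$
By (11) each coset has a representative $(0,x)$ in a fixed compact set. Hence the convergence is uniform. $\square$

The following lemma says that over a long horizon one additional opportunity can be had almost for free.

**Lemma 4.** *Let $p\in P$ and $M,\varepsilon>0$. For all sufficiently large $s$, all $a\in A\setminus A_0$ and all $y$ with $R_p(s,y)\le M$ we have*
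$$R_p(s,y+b_a)\le c^p_a+R_p(s,y)+\varepsilon.$$

*Proof.* Let $a\in A_i$ and $0<\delta<1$. Take a $\delta$-optimal policy for $R_p(s,y)$, and denote its total reduced cost by $Y(N)\ge0$. This cost differs from $g(y)-p\cdot y$ by at most $K|N_s|$, and its mean is at most $M+1$. Thus $Y\le M+1+K(s+|N_s|)$.

Put $l:=\lfloor\lambda_is/2\rfloor$. For $j\le l$ let $N^{(j)}$ be the path $N$ with the $j$-th jump of type $i$ removed. Starting in $y+b_a$, use the action $a$ at this jump, and otherwise act as the given policy does on $N^{(j)}$. If the jump occurs by time $s$, the total reduced cost is $c^p_a+Y(N^{(j)})$. Otherwise, which has probability at most $Ke^{-\gamma s}$, it is at most $K+Y(N^{(j)})$.

Let $\tau_1,\tau_2,\dots$ be the interarrival times of $N^i$. The law of $N^{(j)}$ has density $\lambda_i\tau_j$ with respect to the law of $N$. Averaging over $j$ yields
$$R_p(s,y+b_a)\le c^p_a+\mathbb E[LY]+Ke^{-\gamma s},\qquad L:=\frac{\lambda_i}{l}\sum_{j=1}^l\tau_j .$$
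The event $\{L>1+\delta\}$ has exponentially small probability, and the second moment of $LY$ grows at most polynomially in $s$. Hence $\mathbb E[LY]\le(1+\delta)(R_p(s,y)+\delta)+o(1)$, uniformly in $y$. Choose $\delta$ small. $\square$

**Lemma 5.** *Let $\mathcal B$ be an admissible basis with price $p$. Then $R_p(t,x)-\kappa_p(t,x)\to0$ as $t\to\infty$, uniformly over the points $(t,x)$ which are deep for $\mathcal B$.*

*Proof.* Since $R_p(t,x)\ge\kappa_p^t(t,x)$, the lower bound follows from Lemma 3. For the upper bound let $(t_n,x_n)$ be deep with $t_n\to\infty$. By (11), after passing to a subsequence and changing $x_n$ by $o(1)$, all these points lie in one coset. This changes $R_p$ and $\kappa_p$ by $o(1)$, and (12) remains valid. Let $\kappa$ be the value of $\kappa_p$ on this coset.

Fix $0<\varepsilon<1$. We choose first $r$ and then $s$ large, and the constants $K$ below depend on none of $\varepsilon,r,s$. Given $s$, pick $w$ and $y$ with
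$$(s,y)\in(t_n,x_n)-\hat Bw+\Gamma_p,\qquad c^p\cdot w+R_p(s,y)\le\kappa+\varepsilon .$$
We may delete the tight coordinates of $w$, and then $|w|\le K$.

*Step 1: A plan for $r$ time units.* Suppose that $(r,x')$ is deep for $\mathcal B$ and lies in $\hat Bw+\Gamma_p$. We claim that for a fixed small $\delta>0$ and large $r$ there is a vector $v\in\mathbb R^I_+$, supported on tight indices and integral on $A\setminus A_0$, such that
$$S_0(v+w)=r,\qquad(\lambda_i+\delta/2)r\le S_i(v+w)\le Kr\ \ (i\ge1),\qquad|x'-B(v+w)|\le\varepsilon .$$

Let $\mathbf 1$ be the indicator vector of the tight indices. Put $z_0:=r-\delta rS_0\mathbf 1$ and $z_i:=\lambda_ir$ for $i\ge1$. Because $(r,x')$ is deep, $u^*(z,x'-\delta rB\mathbf 1)$ has support $\mathcal B$ if $\delta$ is small. Adding $\delta r\mathbf 1$ to it gives a vector $v^0$ with $\hat Bv^0=(r,x')$. All its tight coordinates are at least $\delta r$, and $S_iv^0\ge(\lambda_i+\delta)r$ for $i\ge1$.

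Round down the coordinates of $v^0$ in $A\setminus A_0$, and lower one tight coordinate in $A_0$ by $S_0w$. For the resulting vector $v^1$ we have
$$(r,x')-\hat B(v^1+w)=(0,\omega)\in\Gamma_p,\qquad|\omega|\le K.$$
The set of all $\omega$ with $(0,\omega)\in\Gamma_p$ and $|\omega|\le K$ contains a finite $\varepsilon$-net. Fix a representation by tight vectors for each point of the net. Let $v$ be the sum of $v^1$ and the representation of a net point within $\varepsilon$ of $\omega$. Then $|v-v^0|$ is bounded by a constant which depends on $\varepsilon$ but not on $r$ or $s$. This proves the claim.

*Step 2: Execution of the plan.* Start in $y+x'$ with remaining time $s+r$, and regard the $A$-part of $v+w$ as a list of actions. During the next $r$ time units carry out its drift actions. At each jump use an unused entry of the right type, or a tight action if none is left. By (2), the expected number of jumps for which no entry is left is at most $\varepsilon$ if $r$ is large.

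Let $v'$ be the unused part of the list. It consists of at most $Kr$ jump actions. The state reached is
$$y+Bv'+\sum_{j\in J}v_jb_j$$
up to an error of expected norm at most $K\varepsilon$. By (10), the sum over $J$ does not increase $R_p(s,\cdot)$. For large $s$, at most $Kr$ applications of Lemma 4 give $R_p(s,y+Bv')\le c^p\cdot v'+R_p(s,y)+\varepsilon$. The reduced cost already paid is $c^p\cdot w-c^p\cdot v'$. Therefore
$$R_p(s+r,y+x')\le\kappa+K\varepsilon .\tag{13}$$
For an arbitrary $x'$, we can act arbitrarily for $r$ time units and then use (10). This gives
$$R_p(s+r,y+x')\le\kappa+\varepsilon+\phi_p(r,x')+Kr.\tag{14}$$

*Step 3: Reaching the plan.* Apply the re-solving rule up to remaining time $r$ to the problem with horizon $t_n-s$ and inventory $x_n-y$. Let $U$ be its total usage and $X':=x_n-y-BU$. Lemma 1 a) and (12) give
$$\mathbb E\big[c^p\cdot U+\phi_p(r,X')\big]\le Ke^{-\gamma r}+o(1)\qquad(n\to\infty).$$
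Let $\zeta$ be as in Lemma 1 b). By the law of large numbers, with probability tending to one we have $u^*_k(\zeta,x_n-y)\ge\eta t_n/2\ge\eta r$ for all $k\in\mathcal B$. Hence, by Lemma 1 b) and (4), with probability at least $1-Ke^{-\gamma r}-o(1)$ only actions in $\mathcal B$ have been used and $(r,X')$ is deep. In that case $(r,X')\in\hat Bw+\Gamma_p$, so (13) applies. Otherwise we use (14). From (1) we obtain
$$\limsup_{n\to\infty}R_p(t_n,x_n)\le\kappa+K\varepsilon+K(1+r)e^{-\gamma r}.$$
Since $r$ may be taken large and $\varepsilon$ small, the lemma follows. $\square$

Let $\pi_p(T,x)$ be the probability that the program (3) with $z=N_T$ has a unique dual solution and that its price is $p$.

**Theorem 2.** *Suppose that (G) holds and that $g$ is convex. Then it holds:*

a) *For every $p\in P$, uniformly in $(T,x)$,*
$$\kappa_p(T,x)=\lim_{s\to\infty}\ \inf\big\{R_p(s,y)\ \big|\ (s,y)\in(T,x)+\Gamma_p\big\}.$$

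b) *If $T\to\infty$ and $x_T/T\to\rho$ with $\rho$ regular, then*
$$V(T,x_T)=\phi(T,x_T)+\sum_{p\in P}\pi_p(T,x_T)\,\kappa_p(T,x_T)+o(1).$$

c) *Under the assumptions of b), $\lim_{s\to\infty}\limsup_{T\to\infty}\big(V(T,x_T)-V_s(T,x_T)\big)=0$.*

*Proof.* a) The infimum is at least $\kappa^s_p(T,x)$, and it is at most the value of $R_p$ at a deep point of the coset. Apply Lemmas 3 and 5.

b), c) We first show that the smallest basic variable of $u^*(N_T,x_T)$ tends to infinity in probability. By the law of large numbers, only admissible bases which are feasible at $(\lambda,\rho)$ need to be considered. Let $\mathcal B$ be such a basis. The variable of $k\in\mathcal B$ is a linear form $\ell(z,x)$.

If $\ell$ involves some $z_i$ with $i\ge1$, then $|\ell(N_T,x_T)|\to\infty$ in probability, because the $N^i_T$ are independent and $\sup_n\mathbb P(N^i_T=n)\to0$. Otherwise $\ell$ is a nonzero linear form of $(z_0,x)$ which vanishes at $\hat b_{k'}$ for all other $k'\in\mathcal B$. Regularity then forces $u^*_k(\lambda,\rho)>0$, so again $\ell(N_T,x_T)\to\infty$.

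Fix $s>0$ and put $\zeta:=N_{T-s}+s\lambda$. The law of $N_T-\zeta$ does not depend on $T$. Hence, with probability tending to one, $u^*(N_T,x_T)$ and $u^*(\zeta,x_T)$ have the same basis as their support, and all basic variables of the latter exceed $\eta s$. On this event the dual solution is unique and the same for both programs.

*Lower bound.* Let $(q,p)$ be the dual solution of an admissible basis which is optimal at $(\zeta,x_T)$. Then
$$\Psi_s(N_{T-s},x_T)=f(\zeta,x_T)+\min_{u:\,Su=N_{T-s}}\big\{c^p\cdot u+R_p(s,x_T-Bu)\big\}\ge f(\zeta,x_T)+\kappa^s_p(T,x_T).$$
The variable $f(N_T,x_T)-f(\zeta,x_T)-q\cdot(N_T-\zeta)$ is bounded in absolute value by $K|N_T-\zeta|$ and vanishes with probability tending to one. Its last term has mean zero. Hence $\mathbb Ef(\zeta,x_T)=\phi(T,x_T)+o(1)$. Omitting the arguments $(T,x_T)$, we obtain
$$V\ge V_s\ge\phi+\sum_p\pi_p\kappa_p^s+o(1).\tag{15}$$

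*Upper bound.* Use the re-solving rule up to remaining time $s$. By (1) and Lemma 1 a),
$$V(T,x_T)-\phi(T,x_T)\le Ke^{-\gamma s}+\mathbb E\big[(V-\phi)(s,X_{T-s})\big],$$
and the integrand is bounded by $K$. By Lemma 1 b) and (4), with probability at least $1-Ke^{-\gamma s}-o(1)$ the point $(s,X_{T-s})$ is deep for the basis of $u^*(\zeta,x_T)$ and lies in $(T,x_T)+\Gamma_p$. Since $V-\phi=R_p-\phi_p\le R_p$, Lemma 5 gives
$$V\le\phi+\sum_p\pi_p\kappa_p+\varepsilon(s)+o(1),\tag{16}$$
where $\varepsilon(s)\to0$ as $s\to\infty$. Statements b) and c) follow from (15), (16) and Lemma 3. $\square$

*Remark 4.* The residue class can matter. Take one jump type with consumptions $0$ and $2$, no drift, no action costs and $g(x)=|x|$. Then $\kappa_0(T,x)=\operatorname{dist}(x,2\mathbb Z)$.

## 6 Applications

We apply the results to two allocation problems. Below, $\Phi$ is the standard normal distribution function.

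### 6.1 Trade Execution in Dark Pools

In the model of [6] and [5, Section 4.2], an agent sells $x\in\mathbb N_0$ shares at the jump times of a Poisson process with rate $\lambda_1$. A block of $a$ shares costs $C(a)$, where $C(0)=0$, and the remainder is sold at time $T$ at cost $C(X_T)$. To satisfy (G), we assume that the increments $p_k:=C(k+1)-C(k)$ satisfy $0<p_0<\dots<p_{\bar k}$ and $p_k=p_{\bar k}$ for $k\ge\bar k$.

Blocks larger than $\bar k$ are then unnecessary, because the excess can be left until time $T$. We take $A_1=\{0,\dots,\bar k\}$ and let $g$ be the linear interpolation of $C$, extended by zero to the negative half-line. Selling more than the inventory is useless, so the state constraint can be dropped. Since the increments increase strictly, (U) holds, and Theorem 1 applies.

For $0\le k<\bar k$ the blocks $k$ and $k+1$ are tight at the price $p_k$, and $\Gamma_{p_k}=\mathbb R\times\mathbb Z$. Hence $\kappa_{p_k}$ takes a single value $\kappa_k$ at integer inventories. Theorem 2 gives:

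**Corollary 1.** *Let $C$ be as above and $x_T\in\mathbb N$.*

a) *If $x_T/(\lambda_1T)$ converges to a point of $(k,k+1)$, where $0\le k<\bar k$, then*
$$V(T,x_T)=\lambda_1T\,C(k)+p_k(x_T-k\lambda_1T)+\kappa_k+o(1).$$

b) *If $x_T=k\lambda_1T+k\xi\sqrt{\lambda_1T}+o(\sqrt T)$, where $1\le k<\bar k$, then*
$$V(T,x_T)-\phi(T,x_T)\to\Phi(\xi)\,\kappa_k+\Phi(-\xi)\,\kappa_{k-1}.$$

The theorems do not use the monotonicity properties proved in [5, 6]. Under their respective assumptions they also cover several assets, nonconvex block costs, and continuous trading at finitely many rates on an exchange.

### 6.2 Network Revenue Management

There are $d$ resources with capacities $x\in\mathbb N_0^d$, and there is no drift. A request of type $i$ can be rejected at no cost, or served in one of finitely many ways $a$ with revenue $-c_a\ge0$ and consumption $b_a\in\mathbb N_0^d$. Capacities must not be exceeded.

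We replace the constraint by the terminal cost $g(x)=M\sum_kx_k^-$, where $M>\max_a|c_a|$. This does not change the value. Given any policy, imitate it, but reject whenever its action would overdraw, in its own inventory, a resource which this action uses. The new policy is feasible. Each such rejection loses less than $M$ and corresponds to at least one unit of final deficit. The same reasoning applies to $V_s$ and to the program (3). Assumption (U) says that the usual deterministic linear program has a unique solution for every capacity vector.

**Corollary 2.** *Fix an instance which satisfies (U), and let $0<\varepsilon<1/2$. For all $T$ and $x$ one obtains a policy whose expected revenue is within $\varepsilon$ of the optimum by using the re-solving rule and then solving a dynamic program with horizon $O(\log(1/\varepsilon))$ and $O(\log^d(1/\varepsilon))$ inventory states. The constants depend on the instance, but not on $T$ or $x$.*

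*Proof.* Take $s=\min\{T,K\log(1/\varepsilon)\}$ in Theorem 1. In the remaining problem a negative coordinate only adds a constant to the cost and can be replaced by zero. By (2), capping the capacities at a sufficiently large multiple of $\log(1/\varepsilon)$ costs at most $\varepsilon/2$. Finally, make the policy feasible as above. $\square$

Theorem 2 applies to every instance, with or without (U), at all regular capacity ratios. As an illustration take $d=1$, unit requests and fares $r_1>\dots>r_m>0$. This is the Poisson version of the multi-secretary problem of [2], and $\phi$ is the exact value of an agent who knows the future. Put $\Lambda_k:=\lambda_1+\dots+\lambda_k$, $\Lambda_0:=0$ and $\Lambda_{m+1}:=\infty$. The price $-r_k$, where $r_{m+1}:=0$, has a single constant $\kappa_k$ at integer capacities.

**Corollary 3.** *In the multi-secretary problem the optimal regret converges to $\kappa_k$ if $x_T/T$ converges to a point of $(\Lambda_{k-1},\Lambda_k)$. If $x_T=\Lambda_kT+\xi\sqrt{\Lambda_kT}+o(\sqrt T)$ with $1\le k\le m$, it converges to $\Phi(-\xi)\kappa_k+\Phi(\xi)\kappa_{k+1}$.*

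*Remark 5.* We have not obtained the constants $\kappa_p$ in closed form, and we do not know whether the exponential bound of Theorem 1 survives without (U). Terminal costs of superlinear growth and actions with random outcomes are not covered by our proofs.
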